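\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Dn}{\mathscr{D}_n}
\newcommand{\Pa}{\mathscr{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bins}{\mathcal{B}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\textbf{A Short Proof of the Asymptotic Stability of SIRUS}}
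\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list of rules is of little use for interpretation if it changes with every
sample. The SIRUS classifier of B\'enard, Biau, Da Veiga and Scornet addresses
this by keeping the most frequent paths of a random forest, and their main
theorem states that each path frequency converges to its population
counterpart. The original proof has nine lemmas and separate case analyses for
paths of one and two splits. We give a proof with two short lemmas, which treats
all depths and all ties together. Its main step is to factor the difference of
two CART criteria as a difference of squares. The assumptions and the limit,
including its tie-breaking law, are the original ones. The proof applies
whenever that limit is defined. We also show by an example that, where it is
not, the frequencies may have no deterministic limit at all.
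\end{abstract}

\section{Introduction}\label{sec_intro}

Random forests predict well, but a prediction that averages hundreds of trees is
hard to explain. When an explanation is needed, for instance before changing the
settings of a production line, a short list of rules is more helpful, provided
that a second sample would lead to the same list. SIRUS
\citep{benard2021sirus} was designed for this purpose. It grows a forest whose
cuts are restricted to empirical quantiles and reports the paths found in many
trees. The method is supported by Theorem~1 of that article: the frequency of a
path converges in probability to the probability that the path belongs to a
theoretical tree, built from the distribution of the data.

Two things make this theorem delicate. The cut values are estimated from the
whole sample, so even trees with disjoint subsamples are dependent. In addition,
several splits may share the best theoretical criterion. Sampling noise then
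selects the winner, at a scale that depends on whether the common value is
positive or zero. A path of several splits can meet any combination of these
situations.

The goal of this article is to deal with both points briefly. For the first, we
count the observations that the empirical and theoretical quantiles put in
different bins, which takes only the variance of a binomial variable. For the
second, we write the CART criterion as the square of a smooth signed score
$\gamma$, which takes opposite values on the two children of a split. If $A$ and
$B$ are children of a cell $H$ under two splits $c$ and $c'$, then
\[
\boxed{\;L(H,c)-L(H,c')=\big(\gamma(A)-\gamma(B)\big)
\big(\gamma(A)-\gamma(H\setminus B)\big).\;}
\]
The two factors have the same form. At the population level, none of them
vanishes if the splits are not tied, one vanishes for a tie at a positive value,
and both vanish for a tie at zero. One first-order expansion therefore covers
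every case. Since all factors along a path are functions of a single contingency
table, no recursion on the depth is needed.

Section~\ref{sec_literature} compares this argument with earlier work, and
Section~\ref{sec_algo} recalls the algorithm. Section~\ref{sec_theory} defines
the limit and states the results, and Section~\ref{sec_conclusion} concludes.
The complete proof of the theorem is in Appendix~\ref{app_proof}.

\section{Related Work}\label{sec_literature}

The closest work is the original proof \citep[Appendix~C of the arXiv
version, whose numbering we follow]{benard2021sirus}. It bounds the quantile
errors with Hoeffding's inequality and carries them through triple and quadruple
sums in the criterion. It then derives Gaussian and quadratic limits separately,
and examines four cases for one split and six for two splits. Longer paths are
left to a recursion. Finally, following \citet{mentch2016}, it bounds the
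variance by viewing the infinite forest as a U-statistic of order equal to the
subsample size. This last step needs an additional argument, because a tree
depends on the other observations through the quantiles (see the end of
Appendix~\ref{app_pure}). We use none of these lemmas. SIRUS was later extended
to regression \citep{benard2021regression} and to spatial data
\citep{patelli2024}, and we know of no earlier simplification of the proof.

Several of our ingredients are classical. That the CART criterion is a square is
in \citet[Section~9.3]{breiman1984}, and \citet{klusowski2020} expresses it
through the correlation between the response and a decision stump. The expansion
in Lemma~\ref{lem_score} is the usual influence function calculation for a
correlation. \citet{zhou2018} apply the delta method to the difference of two
Gini criteria. Applied to the criteria themselves, this method gives a
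degenerate limit when both are zero, which is why we factor first.

Proving that a resampling distribution concentrates by studying two replicates
is an idea of \citet{hoeffding1952}; see \citet[Lemma~2.3]{bucher2019} for a
general statement. That a full-sample estimation error is negligible at the
scale of a small subsample is a basic principle of subsampling
\citep{politis1994}. We prove the instances that we need. The only results used
without proof are the multivariate central limit theorem, Slutsky's lemma, and
the continuous mapping and portmanteau theorems
\citep[Chapter~2]{vandervaart1998}.

\section{SIRUS Algorithm}\label{sec_algo}

Let $\Dn=\{(\bX_i,Y_i),\ 1\le i\le n\}$ consist of independent copies of a pair
$(\bX,Y)\in\R^p\times\{0,1\}$. Fix an integer $q\ge2$. For $1\le j\le p$ and
$1\le r<q$, the empirical quantile $\hat q_{n,r}^{(j)}$ is the
$\lceil nr/q\rceil$-th smallest of $X_1^{(j)},\dots,X_n^{(j)}$.

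\paragraph{Rule generation.}
The split $c=(j,r)$ sends $\bx$ to the left if $x^{(j)}<\hat q_{n,r}^{(j)}$, and
to the right otherwise. A tree is randomized by
$\Theta=(\Theta^{(S)},\Theta^{(V)})$, whose components are independent of each
other and of $\Dn$. The first is a uniform subset of $\{1,\dots,n\}$ of size
$a_n$; as in the original theorem, subsampling is without replacement. The
second attaches a random set of \texttt{mtry} directions to each position in the
binary tree. A split is \emph{eligible} at a node if its direction is in that
set and both children are nonempty.

A cell $H$ is cut by an eligible split that maximizes the CART criterion
$L_{a_n}(H,c)$. This is the variance of $Y$ in $H$ minus the weighted average of
its variances in the two children, all computed on the subsample. Empirical ties
may be resolved by any rule common to all trees. Growth stops when no split is
eligible, or at a prescribed depth. The depth never exceeds $p(q-1)$, so we
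regard $\Theta^{(V)}$ as a variable with finitely many values, whose law does
not depend on $n$.

A node is described by its path $\Pa=\{(j_k,r_k,s_k),\ 1\le k\le d\}$, which
lists the successive splits $c_k=(j_k,r_k)$ and sides $s_k\in\{L,R\}$. Let $\Pi$
be the finite set of possible paths, and $T(\Theta,\Dn)$ the set of paths of the
tree. We treat paths as ordered. A tree contains at most one ordering of a given
set of triplets, so results for unordered paths follow by summation.

\paragraph{Rule selection.}
Given independent copies $\Theta_1,\dots,\Theta_M$ of $\Theta$ and a threshold
$p_0$, SIRUS computes
\[
\hat p_{M,n}(\Pa)=\frac1M\sum_{\ell=1}^M\one_{\Pa\in T(\Theta_\ell,\Dn)},
\qquad
\hat\Pa_{M,n,p_0}=\{\Pa\in\Pi:\hat p_{M,n}(\Pa)>p_0\}.
\]
It then discards redundant rules and averages the others. As in the original
proofs, we study the selected set before these last two steps.

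\paragraph{Stability.}
Let $\hat\Pa'_{M,n,p_0}$ come from an independent run on an independent sample.
The agreement between the two runs is measured by
\[
\hat S_{M,n,p_0}=
\frac{2\,|\hat\Pa_{M,n,p_0}\cap\hat\Pa'_{M,n,p_0}|}
{|\hat\Pa_{M,n,p_0}|+|\hat\Pa'_{M,n,p_0}|},\qquad\text{with } 0/0=1.
\]

\section{Theoretical Analysis of Stability}\label{sec_theory}

We work under the three assumptions of \citet{benard2021sirus}.
\begin{enumerate}
\item[(A1)] $a_n\to\infty$ and $a_n/n\to0$.
\item[(A2)] The forest has $M_n$ trees, with $M_n\to\infty$.
\item[(A3)] The law of $\bX$ has a positive density on $\R^p$, and its
one-dimensional marginal densities are continuous, bounded and positive.
\end{enumerate}

\paragraph{Theoretical algorithm.}
The theoretical tree $T^\star(\Theta)$ cuts at the quantiles $q_r^{\star(j)}$ of
order $r/q$ of the $X^{(j)}$. It maximizes the criterion $L^\star$ computed from
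the law of $(\bX,Y)$. Definitions~1 and~2 of \citet{benard2021sirus} resolve
ties according to the limit law of the rescaled differences of empirical
criteria. Multiplying their successive conditional probabilities gives the
following description.

Fix a path $\Pa$ and a value $\theta$ of $\Theta^{(V)}$, and let $\pi_\theta$
denote the conditional probability of $\Pa\in T^\star(\Theta)$. Let $\hat H_k$
and $H_k^\star$ be the empirical and theoretical cells given by the first $k-1$
triplets of $\Pa$. If some $c_k$ is not eligible in $H_k^\star$, then
$\pi_\theta=0$. Otherwise, call a pair $(k,c)$ a \emph{comparison} if
$c\ne c_k$ is eligible in $H_k^\star$, and put
\[
\kappa(k,c)=
\begin{cases}
0&\text{if }L^\star(H_k^\star,c)\ne L^\star(H_k^\star,c_k),\\
1&\text{if }L^\star(H_k^\star,c)=L^\star(H_k^\star,c_k)>0,\\
2&\text{if }L^\star(H_k^\star,c)=L^\star(H_k^\star,c_k)=0.
\end{cases}
\]
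Let $\Lambda_\theta$ be the limit in distribution of the vector
\begin{equation}\label{eq_vector}
\bL_n^\theta=\Big(a_n^{\kappa(k,c)/2}
\big[L_{a_n}(\hat H_k,c)-L_{a_n}(\hat H_k,c_k)\big]\Big)_{(k,c)},
\end{equation}
indexed by the comparisons. The existence of this limit is part of our proof.
With inequalities read coordinatewise,
\begin{equation}\label{eq_pstar}
\pi_\theta=\P(\Lambda_\theta\le0),\qquad
p^\star(\Pa)=\P\big(\Pa\in T^\star(\Theta)\big)=\E[\pi_{\Theta^{(V)}}].
\end{equation}
Indeed, the coordinates of $\Lambda_\theta$ with $\kappa=0$ are the constants
$L^\star(H_k^\star,c)-L^\star(H_k^\star,c_k)$, and they require each $c_k$ to be
a maximizer. The other coordinates give the distribution function at zero that
appears in the original definitions.\footnote{These are written out for
$d\le2$. For a path with ties of both kinds, Lemma~8(c) of that article prints a
single factor $a_n$, but the limit it displays is the one for the scaling
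\eqref{eq_vector}. The explicit limit laws are recovered at the end of
Appendix~\ref{app_proof}.}

There is one situation in which this recipe does not define a random tree. Call
a theoretical cell \emph{pure} if $Y$ is almost surely constant on it. A
comparison in a pure cell gives a coordinate of $\Lambda_\theta$ that is
identically zero. If the tree reaches such a cell and has a choice to make, the
recipe thus assigns conditional probability one to each of several exclusive
splits. We say that $p^\star(\Pa)$ is \emph{well defined} when this does not
happen along $\Pa$: for every $\theta$ with $\pi_\theta>0$, no comparison takes
place in a pure cell. This holds for all paths if, for example,
$0<\P(Y=1\mid\bX)<1$ almost surely.

\paragraph{Consistency of the path selection.}
The following is Theorem~1 of \citet{benard2021sirus}, where it is left implicit
that the limit must be defined.

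\begin{theorem}\label{thm_main}
Under (A1)--(A3), for every path $\Pa\in\Pi$ such that $p^\star(\Pa)$ is well
defined,
\[
\hat p_{M_n,n}(\Pa)\longrightarrow p^\star(\Pa)\quad\text{in probability.}
\]
\end{theorem}

No other convention for pure cells can extend the theorem to all remaining
paths, as the next statement shows. It plays no part in the proof of
Theorem~\ref{thm_main}.

\begin{proposition}\label{prop_pure}
There are a distribution satisfying (A3) and a path $\Pa$, whose last split cuts
a pure cell, with the following property. If (A1) and (A2) hold and
$a_n/\sqrt n\to\infty$, then $\hat p_{M_n,n}(\Pa)$ does not converge in
probability to any constant, however empirical ties are resolved.
\end{proposition}

\paragraph{Stability.}
Put $\Pa^\star_{p_0}=\{\Pa\in\Pi:p^\star(\Pa)>p_0\}$ and
$\mathcal U^\star=\{p^\star(\Pa):\Pa\in\Pi\}$. Stability follows as in the
original article.

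\begin{corollary}\label{cor_stability}
Suppose that (A1)--(A3) hold, that $p^\star$ is well defined on $\Pi$, and that
$p_0\in[0,1]\setminus\mathcal U^\star$. Then
$\P(\hat\Pa_{M_n,n,p_0}=\Pa^\star_{p_0})\to1$, and $\hat S_{M_n,n,p_0}\to1$ in
probability.
\end{corollary}

\paragraph{Proofs.}
Theorem~\ref{thm_main} is proved in Appendix~\ref{app_proof}, and
Proposition~\ref{prop_pure} in Appendix~\ref{app_pure}. Here we outline the
first proof and deduce the corollary.

\begin{proof}[Sketch of proof of Theorem~\ref{thm_main}]
All criteria of a tree are functions of the contingency table of its binned
subsample. The tables of two trees have asymptotically independent Gaussian
fluctuations (Lemma~\ref{lem_tables}). Each comparison is a product of two
factors. A factor that vanishes in the population has, after rescaling, a
nondegenerate Gaussian limit (Lemma~\ref{lem_score}). The signs of all
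comparisons therefore converge jointly in distribution, so two trees both
contain $\Pa$ with probability tending to $p^\star(\Pa)^2$. A second moment
calculation concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_stability}]
Since $\Pi$ is finite, the distance $\delta$ from $p_0$ to $\mathcal U^\star$ is
positive. With probability tending to one, every frequency in both runs differs
from its limit by less than $\delta$. Both selected sets then equal
$\Pa^\star_{p_0}$.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

The stability of SIRUS follows from a central limit theorem for two contingency
tables and a first-order expansion of the signed square root of the CART
criterion. The argument is the same at every depth and for every pattern of
ties. It also shows that little of (A3) is needed: we only use that the
marginals have no atoms and that each cell of the quantile grid has positive
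probability. Inside a pure cell, on the other hand, the error on the quantiles
can be the only signal left. All trees share this error, so averaging them need
not produce a stable choice.

\appendix

\section{Proof of Theorem \ref{thm_main}}\label{app_proof}

\subsection{Proof of Theorem \ref{thm_main} for a path of any length}

\paragraph{Tables.}
Let $\bins=\{1,\dots,q\}^p$ be the set of \emph{bins}. The theoretical bin
$b^\star(\bx)$ of a point has coordinates
$1+\#\{r:q_r^{\star(j)}\le x^{(j)}\}$, and its empirical bin $\hat b_n(\bx)$ is
defined likewise from the $\hat q_{n,r}^{(j)}$. In both cases, the split $(j,r)$
sends to the left the bins whose $j$-th coordinate is at most $r$. A path thus
defines a nonrandom box $H\subset\bins$, whose preimages under $b^\star$ and
$\hat b_n$ are its theoretical and empirical cells. When a split cuts a box into
two nonempty pieces, we call them \emph{halves} of the box. Distinct splits give
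distinct halves.

A \emph{table} is a probability vector on $\bins\times\{0,1\}$, viewed as a
point of Euclidean space. Let $Z_i$ and $\hat Z_i$ be the unit masses at
$(b^\star(\bX_i),Y_i)$ and $(\hat b_n(\bX_i),Y_i)$, and let
$I_\ell=\Theta^{(S)}_\ell$. The theoretical table and the table of the $\ell$-th
tree are
\[
\mu=\E[Z_1],\qquad \nu_{n,\ell}=\frac1{a_n}\sum_{i\in I_\ell}\hat Z_i .
\]
By (A3), $\mu$ charges every bin.

\paragraph{Scores.}
Fix a box $H$. For a table $\nu$ that charges every bin, write $\E_\nu$,
$\V_\nu$ and $\Cov_\nu$ for moments under $\nu$ \emph{conditioned on $H$}. The
\emph{score} of a half $A$ of $H$ is
\[
\gamma_\nu(A)=\frac{\Cov_\nu(Y,\one_A)}{\sqrt{\V_\nu[\one_A]}}
=-\gamma_\nu(H\setminus A).
\]
Let $L_\nu(H,c)$ be the CART criterion computed from $\nu$. It is $L^\star$ for
$\nu=\mu$, and the criterion $L_{a_n}$ of the $\ell$-th tree for
$\nu=\nu_{n,\ell}$. If $A$ is a half given by $c$, then $L_\nu(H,c)$ is the
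variance explained by the linear regression of $Y$ on $\one_A$, namely
$\gamma_\nu(A)^2$. Hence, if $B$ is a half given by another split $c'$,
\begin{equation}\label{eq_factor}
L_\nu(H,c)-L_\nu(H,c')=\big(\gamma_\nu(A)-\gamma_\nu(B)\big)
\big(\gamma_\nu(A)-\gamma_\nu(H\setminus B)\big).
\end{equation}

We need two lemmas, proved in Subsection~\ref{app_lemmas}. In both, $G$ is a
centered Gaussian vector with the covariance matrix of $Z_1$.

\begin{lemma}\label{lem_tables}
The pair $\sqrt{a_n}\,(\nu_{n,1}-\mu,\ \nu_{n,2}-\mu)$ converges in distribution
to a pair $(G_1,G_2)$ of independent copies of $G$.
\end{lemma}

\begin{lemma}\label{lem_score}
Let $A\ne B$ be halves of a box $H$ with $\gamma_\mu(A)=\gamma_\mu(B)$. There is
a function $\psi$ on $\bins\times\{0,1\}$ such that, as $\nu\to\mu$,
\[
\gamma_\nu(A)-\gamma_\nu(B)=\langle\nu-\mu,\psi\rangle+O(\|\nu-\mu\|^2).
\]
Almost surely, $\langle G,\psi\rangle$ is zero if $H$ is pure, and nonzero
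otherwise.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $J_\ell=\one_{\Pa\in T(\Theta_\ell,\Dn)}$. Condition on
$\Theta_\ell^{(V)}=\theta_\ell$ for $\ell=1,2$, which does not change the law of
the tables. By Lemma~\ref{lem_tables}, we may disregard the event that
$\nu_{n,1}$ or $\nu_{n,2}$ misses a bin. Eligibility is then the same in the
empirical and theoretical trees. We claim that
\begin{equation}\label{eq_claim}
\E[J_1\mid\theta_1]\to\pi_{\theta_1},\qquad
\E[J_1J_2\mid\theta_1,\theta_2]\to\pi_{\theta_1}\pi_{\theta_2}.
\end{equation}
If some $c_k$ is not eligible under $\theta_\ell$, then
$J_\ell=0=\pi_{\theta_\ell}$. So suppose that all are eligible, and let
$\bL_{n,\ell}$ be the vector \eqref{eq_vector} for the $\ell$-th tree. However
ties are resolved,
\begin{equation}\label{eq_sandwich}
\one_{\bL_{n,\ell}<0}\le J_\ell\le\one_{\bL_{n,\ell}\le0}.
\end{equation}

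Apply \eqref{eq_factor} to a comparison $(k,c)$, with $c'=c_k$. Exactly
$\kappa(k,c)$ of the two factors vanish at $\nu=\mu$. The scaling in
\eqref{eq_vector} therefore amounts to multiplying each of these by
$\sqrt{a_n}$. By Lemma~\ref{lem_score}, such a factor becomes
$\langle\sqrt{a_n}(\nu_{n,\ell}-\mu),\psi\rangle+o_{\P}(1)$. Every other factor
tends in probability to a nonzero constant. By Lemma~\ref{lem_tables},
$(\bL_{n,1},\bL_{n,2})$ thus converges in distribution to a pair of independent
vectors, one a function of $G_1$ and the other of $G_2$. In particular,
$\Lambda_\theta$ exists. Each of its coordinates is a product of two terms,
which are nonzero constants or variables $\langle G,\psi\rangle$ from
Lemma~\ref{lem_score}.

It follows that $\P(\Lambda_\theta<0)=\P(\Lambda_\theta\le0)=\pi_\theta$. This
is clear if $\pi_\theta=0$. Otherwise no comparison takes place in a pure cell,
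so almost surely no coordinate vanishes. By the portmanteau theorem, the lower
limit of the probabilities of an open set is at least its probability under the
limit law, and the upper limit for a closed set is at most its probability.
Applied to the open and closed negative orthants, this turns
\eqref{eq_sandwich} into \eqref{eq_claim}.

Averaging \eqref{eq_claim} over the independent variables $\Theta_1^{(V)}$ and
$\Theta_2^{(V)}$ gives $\E[J_1]\to p^\star(\Pa)$ and
$\E[J_1J_2]\to p^\star(\Pa)^2$. Since the $J_\ell$ are exchangeable,
\[
\E\big[(\hat p_{M_n,n}(\Pa)-p^\star(\Pa))^2\big]
\le\frac1{M_n}+\big|\E[(J_1-p^\star(\Pa))(J_2-p^\star(\Pa))]\big|
\longrightarrow0. \qedhere
\]
\end{proof}

\subsection{Proofs of intermediate lemmas}\label{app_lemmas}

\begin{proof}[Proof of Lemma~\ref{lem_tables}]
For each $(j,r)$, the sets $\{i:X_i^{(j)}<\hat q_{n,r}^{(j)}\}$ and
$\{i:X_i^{(j)}<q_r^{\star(j)}\}$ are nested. As $X^{(j)}$ has no atoms, the
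first has size $\lceil nr/q\rceil-1$ almost surely, and the size of the second
is binomial with parameters $n$ and $r/q$. Their symmetric difference thus has
mean size at most $1+\sqrt n/2$. If $\hat Z_i\ne Z_i$, then $i$ lies in one of
these symmetric differences. Each index belongs to $I_\ell$ with probability
$a_n/n$, independently of the data, so
\[
\E\Big\|\frac1{\sqrt{a_n}}\sum_{i\in I_\ell}(\hat Z_i-Z_i)\Big\|
\le\frac{\sqrt{2a_n}}{n}\,pq\Big(1+\frac{\sqrt n}2\Big)\longrightarrow0 .
\]
It remains to study the two sums $a_n^{-1/2}\sum_{i\in I_\ell}(Z_i-\mu)$. In the
second, replace each $Z_i$ with $i\in I_1\cap I_2$ by a fresh independent copy.
Given $(I_1,I_2)$, the changes are independent and centered, with squared norm
at most $2$. The normalized sum therefore moves by a vector of mean squared norm
at most $2\,\E|I_1\cap I_2|/a_n=2a_n/n\to0$. The two sums are now built from
$2a_n$ independent copies of $Z_1$, and the central limit theorem concludes.
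\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_score}]
Let $\gamma$ be the common score, $m=\E_\mu[Y]$ and
$\varepsilon=\|\nu-\mu\|$. Standardize the indicator of $A$ as
$u_A=(\one_A-\E_\mu[\one_A])/\sqrt{\V_\mu[\one_A]}$. The score $\gamma_\nu(A)$
is unchanged if $Y$ and $\one_A$ are replaced by $Y-m$ and $u_A$, whose means
under $\E_\nu$ are $O(\varepsilon)$. Expanding $x/\sqrt y$ at $(\gamma,1)$, we
get
\[
\gamma_\nu(A)=\frac{\E_\nu[(Y-m)u_A]}{\sqrt{\E_\nu[u_A^2]}}+O(\varepsilon^2)
=\E_\nu\Big[(Y-m)u_A-\frac\gamma2(u_A^2-1)\Big]+O(\varepsilon^2).
\]
Let $g_A=m+\gamma u_A$. This is the regression $\E_\mu[Y\mid\one_A]$, so it
takes values in $[0,1]$ on $H$. Subtracting the same expansion for $B$ gives
\[
\gamma_\nu(A)-\gamma_\nu(B)=\E_\nu[\varphi]+O(\varepsilon^2),\qquad
\varphi=(u_A-u_B)\Big(Y-\frac{g_A+g_B}2\Big).
\]
Taking $\nu=\mu$ shows that $\E_\mu[\varphi]=0$. Hence
$\E_\nu[\varphi]=\langle\nu-\mu,\varphi\one_H\rangle/\nu(H)$, and the expansion
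holds with $\psi=\varphi\one_H/\mu(H)$. The Gaussian variable
$\langle G,\psi\rangle$ has variance $\E_\mu[\varphi^2]/\mu(H)$.

If $H$ is pure, then $Y=g_A=g_B$ almost surely on $H$, and this variance is
zero. Conversely, suppose that it is zero. Choose $(b,y)$ with $\mu(b,y)>0$ and
$b$ in exactly one of $A$ and $B$. Then $u_A(b)$ and $u_B(b)$ are nonzero with
opposite signs, so $\varphi(b,y)=0$ forces $y=(g_A(b)+g_B(b))/2$. Since $y$ is
an endpoint of $[0,1]$, we have $g_A(b)=g_B(b)=y$. The opposite signs also place
$m$ between $g_A(b)$ and $g_B(b)$. Thus $m=y\in\{0,1\}$, and $H$ is pure.
\end{proof}

\begin{remark}
The proof does not need the explicit form of $\Lambda_\theta$, but it is easily
read off. Let $c$ and $c_k$ be tied in $H$, with respective halves $A$ and $B$
chosen so that both have score $\gamma$. If $\kappa=1$, the corresponding
coordinate is
\[
2\gamma\langle G,\psi\rangle
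=\big\langle G,\big((Y-g_B)^2-(Y-g_A)^2\big)\one_H\big\rangle/\mu(H).
\]
If $\kappa=2$, it is $\xi(u_A)^2-\xi(u_B)^2$, where
$\xi(u)=\langle G,(Y-m)u\one_H\rangle/\mu(H)$. With $\alpha=\E_\mu[\one_A]$,
\[
\xi(u_A)^2=\frac{\xi(\one_A)^2}{\alpha}
+\frac{\xi(\one_{H\setminus A})^2}{1-\alpha}-\xi(1)^2,
\]
and the last term cancels in the difference. These are the Gaussian variables
and quadratic forms that enter the tie-breaking law of \citet{benard2021sirus}.
\end{remark}

\section{Proof of Proposition \ref{prop_pure}}\label{app_pure}

Take $p=1$, $q=6$, $X$ standard normal, and trees of depth at least three. Let
$Y=0$ if $q_2^\star\le X<q_5^\star$, and $Y=1$ otherwise. The six theoretical
bins have labels $1,1,0,0,0,1$. At the root, the theoretical criteria for
$r=1,\dots,5$ are $1/20$, $1/8$, $1/36$, $0$ and $1/20$. In the right child of
the split $r=2$, only $r=5$ separates the labels perfectly. By
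Theorem~\ref{thm_main}, a tree contains the path $\{(1,2,R),(1,5,L)\}$ with
probability tending to one. Its theoretical cell is pure, and its empirical cell
is $\hat H=[\hat q_{n,2},\hat q_{n,5})$. Let $\Pa$ be this path followed by
$(1,3,L)$.

Put $K_r=\#\{i:X_i<q_r^\star\}-\#\{i:X_i<\hat q_{n,r}\}$. The second count is
$\lceil nr/6\rceil-1$, so $(K_2,K_5)/\sqrt n$ has a nondegenerate Gaussian
limit. The probabilities of the events
\[
E_n^+=\{\min(K_2,K_5)>\sqrt n\},\qquad E_n^-=\{\max(K_2,K_5)<-\sqrt n\}
\]
therefore have positive limits. Outside an event of vanishing probability, we
have $q_2^\star<\hat q_{n,3}$ and $\hat q_{n,4}<q_5^\star$, and the subsample of
the first tree meets every empirical bin. We assume this below.

On $E_n^+$, the observations of $\hat H$ with label $1$ are the $K_2$
observations in $[\hat q_{n,2},q_2^\star)$, and they all lie in the third
empirical bin. The subsample misses them with probability at most
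$(1-n^{-1/2})^{a_n}\to0$. Suppose that it contains $t\ge1$ of them, among its
$N$ points in $\hat H$. A split that leaves $N'$ points on the side of the third
bin has criterion
\[
\frac{t^2}{N}\Big(\frac1{N'}-\frac1N\Big),
\]
which is strictly larger for $r=3$ than for $r=4$. The tree then contains
$\Pa$. On $E_n^-$, the observations of $\hat H$ with label $1$ all lie in the
fifth bin, and the same argument shows that $r=4$ wins strictly. Consequently,
\[
\E\big[(1-\hat p_{M_n,n}(\Pa))\one_{E_n^+}\big]\to0,\qquad
\E\big[\hat p_{M_n,n}(\Pa)\one_{E_n^-}\big]\to0 .
\]
A constant limit would have to equal both $1$ and $0$. \qed

\medskip
Since $E_n^\pm$ depend only on $\Dn$, the last display also holds for the
infinite-forest frequency $\P(\Pa\in T(\Theta,\Dn)\mid\Dn)$. Its variance thus
stays away from zero, although $a_n/n\to0$. This is why the dependence created
by the quantiles has to be addressed in any proof of Theorem~\ref{thm_main}.

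\end{document}
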